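\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\gD}{\mathcal D}
\newcommand{\gH}{\mathcal H}
\newcommand{\gK}{\mathcal K}
\newcommand{\gX}{\mathcal X}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Implicit Geometric Regularization in Non-linear Networks:\\ Plane Reproduction at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained to vanish on a point cloud and to have unit gradient tends to return a flat surface when the points are coplanar. Gropp et al.\ proved this \emph{plane reproduction} property for a linear model and left non-linear models open.

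We prove plane reproduction for softplus networks of any depth, with all layers trained by gradient descent and a small random initial output layer. From a mirrored orthogonal initialization, and with a small enough step-size in the hidden layers, a network of finite width converges \emph{exactly} to a signed distance function of the plane. From independent Gaussian weights and with a single step-size, wide networks reach any prescribed accuracy. This last result holds on any bounded domain for one hidden layer, and on balls up to a fixed radius for more layers. In $\R^d$, as few as $d$ points suffice, although the same networks can make the loss arbitrarily small with surfaces perpendicular to the plane.
\end{abstract}

\section{Introduction}

A common way to describe a surface is as the zero level set of a multilayer perceptron (MLP) $f(x;\theta)$. Gropp, Yariv, Haim, Atzmon and Lipman \cite{igr} fit such a network to a point cloud $\gX$ by penalizing its values on $\gX$ and the deviation of $\norm{\nabla_xf}$ from $1$. Finitely many points do not determine a surface, yet training finds a natural one. They called this effect implicit geometric regularization.

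Their theory concerns the model $f(x)=w^Tx$. When $\gX$ lies near a hyperplane $\gH$, Theorems 1 and 2 of \cite{igr} classify the critical points and show that gradient descent almost surely finds an approximate signed distance function to $\gH$. Every non-zero function in that model has a flat zero set. The result therefore explains which plane is found, but not why a network that can bend returns a plane. The non-linear case is posed as future work in \cite{igr}, and we know of no later solution.

This paper treats MLPs with biases and with the softplus activation used in \cite{igr}, at any depth and any sharpness. The mechanism is a selection among unstable directions. The zero function is a saddle of the loss. In our settings the Eikonal term amplifies most strongly a $d$-dimensional space of functions, each of which vanishes on a whole hyperplane. The data term slows down all of them except those that vanish on $\gH$. Training thus leaves the saddle with all of $\gH$ in its zero set, up to a small error. The remaining work is to follow it to the signed distance function and, for exact convergence, to exclude a slow drift over infinite time.

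The contributions are:
\begin{itemize}
\item A description of the global minima, showing that a small loss does not imply a flat surface (Theorem \ref{thm:minima}).
\item Exact plane reproduction by deep networks of finite width, and an error bound for noisy data (Theorem \ref{thm:exact}). This rests on a stability lemma for degenerate minima that is uniform in the ratio of two step-sizes (Lemma \ref{lem:stable}).
\item Plane reproduction to any accuracy by wide networks with independent Gaussian weights (Theorem \ref{thm:wide}).
\end{itemize}

\section{Method}

Let $d\ge2$, let $\gH=n^\perp\subset\R^d$ with $\norm n=1$, and put $s(x)=n^Tx$. The signed distance functions to $\gH$ are $\pm s$. The point cloud $\gX=\{x_i\}_{i\in I}$ is finite and satisfies $\norm{x_i-y_i}\le\epsilon\le1$, where the $y_i$ are fixed points whose affine hull is $\gH$. We use the loss analyzed in \cite[Section 4]{igr}, written for a general function:
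\begin{equation}\label{e:loss}
\ell(\theta)=\sum_{i\in I}f(x_i;\theta)^2+\lambda\,\E_{x\sim\gD}\big(\norm{\nabla_xf(x;\theta)}^2-1\big)^2 .
\end{equation}
Here $\lambda>0$ is arbitrary. The distribution $\gD$ has a density and compact support, and is invariant under $x\mapsto-x$; the uniform distribution on a centered box is an example. No symmetry of $\gX$ is assumed. We fix a closed centered ball $B$ that contains the support of $\gD$ and the unit balls around the $y_i$.

\paragraph{Architecture.} The network has $L\ge1$ hidden layers of width $m$:
\[
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=m^{-1/2}\sigma(z_l),\qquad f(x;\theta)=a^T(h_L,1).
\]
We write $\theta=(a,w)$, where $a\in\R^{m+1}$ and $w$ collects all $W_l,b_l$. The activation is $\sigma(t)=\beta^{-1}\log(1+e^{\beta t})$ with $\beta>0$. It is analytic, and
\begin{equation}\label{e:split}
\sigma(t)=t/2+\psi(t),\qquad \psi\text{ even},\qquad |\psi'|<1/2 .
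\end{equation}
In particular $\sigma(t)-\sigma(-t)=t$.

\paragraph{Gradient descent.} With $\alpha>0$ and $\kappa\in(0,1]$, the iteration is
\begin{equation}\label{e:gd}
a^{k+1}=a^k-\alpha\nabla_a\ell(\theta^k),\qquad w^{k+1}=w^k-\kappa\alpha\nabla_w\ell(\theta^k).
\end{equation}
Equivalently, one multiplies the output by $\kappa^{-1/2}$ and uses the single step-size $\kappa\alpha$. We count time from $k_*=\min\{k:\ell(\theta^k)\le\lambda/2\}$.

\paragraph{Initialization.} The output layer starts at $a^0=\delta g$, where $g$ is a standard Gaussian vector independent of $w^0$. A statement holds \emph{for small output initialization} if, for almost every $g$, it holds for all $0<\delta<\delta_0$. The threshold $\delta_0$ may depend on $g$ and on all other parameters. For a deterministic $\delta$, the probability of success then tends to one as $\delta\to0$.

The hidden weights are \emph{Gaussian} if $b_l=0$ and the entries of all $W_l$ are independent $N(0,1)$. They are \emph{mirrored} if $m\ge2d$ is even, $b_l=0$, and
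\[
W_1=\begin{pmatrix}U_1\\-U_1\end{pmatrix},\qquad W_l=\begin{pmatrix}U_l&-U_l\\-U_l&U_l\end{pmatrix}\quad(l\ge2),
\]
where each $U_l^TU_l$ is a positive multiple of the identity. The multiples are arbitrary, so the neurons need not operate in a nearly linear range.

\section{Previous work and discussion}

\subsection{Theory of Eikonal training}

The closest result is the linear analysis in \cite{igr}. That loss is, up to constants, a rank-one matrix approximation problem, for which convergence rates are known \cite{ccfm,cces}. Lipman \cite{phase} studies the minimizers of a different loss that favors small perimeter. Yang et al.\ \cite{steik} show that the Eikonal gradient flow in function space can be unstable. Krishnan and Duraiswami \cite{visco} bound the distance to the viscosity solution by the training loss plus quadrature errors, under regularity assumptions. None of these works identifies the surface that a non-linear network reaches from a fixed finite cloud.

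\subsection{Gradient descent on networks and on analytic functions}

Mirrored weights are the ``looks linear'' initialization of Balduzzi et al.\ \cite{ll}. Hajjar and Chizat \cite{hc} use symmetry, and the linearity of the odd part of ReLU, to reduce wide shallow networks with odd targets to linear ones. We use the same identity. Our loss need not have the symmetry, however, so the dynamics must select it. That a small initialization acts like a power method is familiar from matrix recovery \cite{ss}. Separate step-sizes for the layers are studied in \cite{mb}, and wide limits with nearly fixed features in \cite{dfs,cob}.

For a fixed $\kappa$, the stability of global minima of analytic functions is classical \cite{ama,abs}. The neighborhood it provides may shrink with $\kappa$ faster than our iterates approach the minimum, which is why we need Lemma \ref{lem:stable}. The length estimate in its proof is a discrete form of the talweg argument of Kurdyka and D'Acunto \cite{kur,dk}; see also \cite{josz}. Comparing radial and full derivatives along definable curves is a technique used in \cite{kmp}.

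\section{Analysis of the non-linear model and plane reproduction}

Replacing $a^0$ by $-a^0$ negates every $a^k$ and leaves every $w^k$ unchanged, so we choose this sign freely. The letter $C$ denotes constants that do not depend on $\delta$, $\kappa$ or $\epsilon$.

\paragraph{Feature models.} For fixed $w$, the map $\Phi_w:a\mapsto f(\cdot;a,w)$ is linear. More generally, a \emph{model} is a Hilbert space $X$ with a bounded linear map $\Phi:X\to C^1(B)$. Put $J_xa=\nabla(\Phi a)(x)$, and define positive semi-definite operators $G$ and $D$ by
\[
G=\E_xJ_x^*J_x,\qquad \ip{a,Da}=\sum_i(\Phi a)(y_i)^2 .
\]
Both have finite trace. Let $F(a)$ be the loss of $\Phi a$ on the noiseless cloud. A gradient step on $F$ is
\begin{equation}\label{e:T}
T(a)=Ma-4\alpha\lambda\,\E_x\norm{J_xa}^2J_x^*J_xa,\qquad M=\Id+4\alpha\lambda G-2\alpha D .
\end{equation}
We always take $\alpha$ so small that $2\alpha\norm D\le1$ and $4\alpha\lambda\norm G\le1/2$.

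The model \emph{selects} a unit vector $u$ if $G\ne0$ and the top eigenspace of $G$ meets $\ker D$ exactly in $\R u$. Then $\mu=1+4\alpha\lambda\norm G$ is the top eigenvalue of $M$, with eigenspace $\R u$. Since $M\succeq0$ and $M-\Id$ is compact, $\norm{M|_{u^\perp}}\le\nu$ for some $\nu\in[1,\mu)$.

\begin{lemma}\label{lem:select}
Let $v$ be a random vector in $\R^d$ with $\E vv^T=4\gamma\Id$, $\gamma>0$. Suppose a measure-preserving involution of the probability space sends $v$ to $-v$. Consider the model
\[
X=L^2\oplus\R,\qquad \Phi(\phi,c)(x)=\E[\phi\,\sigma(v^Tx)]+c .
\]
Then $\norm G=\gamma$, and the model selects $u=(n^Tv/(2\sqrt\gamma),0)$. The vector $a^*=u/\sqrt\gamma$ satisfies $\Phi a^*=s$, and $T(ta^*)=t^+a^*$ with
\begin{equation}\label{e:scalar}
1-t^+=(1-t)\big(1-4\alpha\lambda\gamma\,t(1+t)\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof (Lemma \ref{lem:select})]
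Split $\phi=\phi_-+\phi_+$ into its odd and even parts under the involution. By \eqref{e:split},
\[
J_x(\phi,c)=\tfrac12\E[\phi_-v]+\E[\phi_+\psi'(v^Tx)v].
\]
The first term is constant in $x$ and the second is odd in $x$, so they are orthogonal in $L^2(\gD)$. Bessel's inequality gives $\norm{\E[\chi v]}^2\le4\gamma\E\chi^2$, with equality exactly when $\chi$ is a linear function of $v$. Hence, for $a=(\phi,c)$,
\[
\ip{a,Ga}\le\gamma\E\phi_-^2+4\gamma\,\E_x\E[\phi_+^2\psi'(v^Tx)^2]\le\gamma\norm a^2 .
\]
As $|\psi'|<1/2$, equality throughout holds exactly when $a=(e^Tv,0)$ for some $e\in\R^d$. For such $a$ we have $\Phi a=2\gamma e^Tx$, which vanishes on all $y_i$ exactly when $e\in\R n$. Finally $J_xa^*=n$, $Ga^*=\gamma a^*$ and $Da^*=0$, so \eqref{e:T} gives \eqref{e:scalar}.
\end{proof}

\paragraph{Classification of global minima.} The next theorem shows what the loss alone determines.

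\begin{theorem}\label{thm:minima}
Let $L\ge1$ and $m\ge2$.
\begin{enumerate}
\item[(i)] If $\epsilon=0$, then $\min\ell=0$, and $\ell(\theta)=0$ exactly when $f(\cdot;\theta)=\pm s$ on $\R^d$.
\item[(ii)] If $m\ge2|I|$, then for every unit vector $e$ there is a sequence of networks with $\ell\to0$ and $f\to\min_i|e^T(x-x_i)|$ uniformly on $B$. If moreover $\gX$ lies in no affine hyperplane, then $\ell$ has no global minimum.
\end{enumerate}
\end{theorem}

For $e\in\gH$, part (ii) gives almost perfect fits whose level sets are perpendicular to $\gH$. Plane reproduction therefore does not follow from a proof that the loss tends to zero. Part (ii) also explains why we use a stopping window for noisy data: there may be no minimum to converge to.

\begin{proof}[Proof (Theorem \ref{thm:minima})]
Since $\sigma(t)-\sigma(-t)=t$, two neurons per layer can carry a linear function of $x$. Thus $\pm s$ are representable.

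Suppose the Eikonal term vanishes. The analytic function $\norm{\nabla f}^2-1$ is zero on a set of positive measure, hence everywhere. It is classical that $f$ is then affine (see \cite{cc}), and we recall why. Differentiating $\norm{\nabla f}^2=1$ twice shows that $Q=\nabla^2f$ satisfies $\dot Q=-Q^2$ along the integral curves of $\nabla f$, which exist for all real times. A non-zero eigenvalue of $Q$ would blow up in finite positive or negative time, so $Q=0$. An affine function with unit gradient that vanishes on the $y_i$ is $\pm s$. This proves (i).

The function $t\mapsto\min_i|t-e^Tx_i|$ has slopes $\pm1$ and at most $2|I|-1$ kinks. On a bounded interval it is a constant plus a combination of $2|I|$ functions $\max(t-t_j,0)$. Carry $t=e^Tx$ to the last hidden layer and replace these functions by $\sigma(N(t-t_j))/N$. As $N\to\infty$, the values converge uniformly, and the gradients converge boundedly almost everywhere. Hence $\ell\to0$. A global minimum would have zero loss, and by the previous paragraph this forces $\gX$ into an affine hyperplane.
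\end{proof}

\paragraph{Escape from the saddle.} Fix a model that selects $u$, and a closed subspace $E\ni u$ with $T(E)\subset E$. Let $P_E$ be the orthogonal projection onto $E$, and set
\[
\gK_\rho=\big\{a\in E:\ \rho\le\ip{a,u}\le2\rho,\ \ \norm{a-\ip{a,u}u}\le\ip{a,u}/10\big\}.
\]
To compare a network with the model, we identify $\R^{m+1}$ isometrically with a subspace of $X$ and extend $\Phi_w$ by zero on its orthogonal complement. Assume that, for some $\eta\in(0,1]$ and a fixed $\Lambda_0$,
\begin{equation}\label{e:close}
\epsilon\le\eta,\qquad\norm{\Phi_{w^0}-\Phi}\le\eta,\qquad w\mapsto\Phi_w\text{ is $\Lambda$-Lipschitz on }\norm{w-w^0}\le1,\quad\Lambda\le\Lambda_0 .
\end{equation}
Let $T_w$ be the update of $a$ in \eqref{e:gd}. Apart from a constant, the loss consists of quadratic and quartic terms in $f\in C^1(B)$. So for bounded $a$ and $\norm{w-w^0}\le1$,
\begin{equation}\label{e:pert}
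\norm{T_w(a)-T(a)}\le C\big(\eta+\Lambda\norm{w-w^0}\big)\norm a,\qquad\norm{\nabla_w\ell(a,w)}\le C\Lambda\norm a^2 .
\end{equation}

\begin{lemma}\label{lem:escape}
Assume \eqref{e:close}, and let $\rho$ and $\eta$ be sufficiently small. For small output initialization, and after a choice of sign, the first index $k_0$ with $\ip{a^{k_0},u}\ge\rho$ is finite and satisfies
\[
k_0<k_*,\qquad P_Ea^{k_0}\in\gK_\rho,\qquad\dist(a^{k_0},E)\le C(\eta+\kappa\Lambda),\qquad\norm{w^{k_0}-w^0}\le C\kappa\Lambda\rho^2 .
\]
The constant $C$ and the thresholds for $\rho,\eta$ depend only on the model, its loss $F$, $\alpha$ and $\Lambda_0$.
\end{lemma}

\begin{proof}[Proof (Lemma \ref{lem:escape})]
Write $p_k=\ip{a^k,u}$, $r_k=\norm{a^k-p_ku}$ and $e_k=\dist(a^k,E)\le r_k$.

The linear part $\tilde M$ of $T_{w^0}$ is self-adjoint and within $C\eta$ of $M$. It therefore has a simple dominant eigenvalue greater than $1$, with a unit eigenvector $\tilde u$ within $C\eta$ of $u$. As $\tilde M$ is the identity on the complement of $\R^{m+1}$, we have $\tilde u\in\R^{m+1}$. So $\ip{g,\tilde u}\ne0$ almost surely, and we take it positive. For fixed $K$, $a^K/\delta\to\tilde M^Kg$ and $w^K\to w^0$ as $\delta\to0$. Choosing $K$ large and then $\delta$ small gives
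\[
p_K>0,\qquad r_K\le C\eta\,p_K,\qquad\sum_{k\le K}\norm{a^k}^2<\rho^2 .
\]

Let $\omega=(\mu-\nu)/12$, so that $\mu-\omega>1$. We show by induction that, from $K$ to $k_0$, $r_k\le p_k/10$ and $p_k$ grows by a factor of at least $\mu-\omega$ per step. Suppose this holds up to some $k<k_0$. Then $\sum_{i\le k}\norm{a^i}^2\le C\rho^2$. By \eqref{e:pert}, $\norm{w^i-w^0}\le C\kappa\Lambda\rho^2$ for $i\le k+1$, and
\[
\norm{a^{k+1}-T(a^k)}\le\eta'p_k,\qquad\eta'=C(\eta+\kappa\Lambda\rho^2).
\]
The derivative $M$ of $T$ at $0$ preserves $E$, hence also $E^\perp\subset u^\perp$. The cubic map $T-M$ preserves $E$ and is $C\rho^2$-Lipschitz on $\norm a\le2\rho$. For small $\rho$ and $\eta$ it follows that
\[
|p_{k+1}-\mu p_k|\le\omega p_k,\qquad r_{k+1}\le\nu r_k+\omega p_k,\qquad e_{k+1}\le(\nu+\omega)e_k+\eta'p_k .
\]
Since $\nu+10\omega<\mu-\omega$, the first two inequalities close the induction. They also give $k_0<\infty$ and $P_Ea^{k_0}\in\gK_\rho$. The third gives
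\[
\frac{e_{k+1}}{p_{k+1}}\le q_1\frac{e_k}{p_k}+\eta',\qquad q_1=\frac{\nu+\omega}{\mu-\omega}<1,
\]
so $e_{k_0}\le C\eta'$. Finally, $\ell(\theta^k)\ge\lambda(1-C\rho^2)>\lambda/2$ for $k\le k_0$.
\end{proof}

\paragraph{Convergence to global minima.} We can now state the main result.

\begin{theorem}\label{thm:exact}
Let the depth $L$ and the parameters $\beta,\lambda>0$ be arbitrary, and let $w^*$ be mirrored. For every sufficiently small $\alpha>0$ there are $c,C>0$ and $q\in(0,1)$ such that the following statements hold for small output initialization.
\begin{enumerate}
\item[(i)] If $\epsilon=0$, $0<\kappa\le c$ and $\norm{w^0-w^*}\le\kappa$, then $\theta^k$ converges to a point $\theta^\infty$, and
\[
f(\cdot;\theta^\infty)=\pm s\quad\text{on all of }\R^d .
\]
\item[(ii)] If $\epsilon\le c$, $0<\kappa\le c$ and $\norm{w^0-w^*}\le\kappa$, then for one choice of sign and all $0\le j\le c\min(\epsilon^{-1/2},\kappa^{-1/3})$,
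\[
\norm{f(\cdot;\theta^{k_*+j})\mp s}_{C^1(B)}\le C\big(q^j+(j+1)\epsilon+(j+1)^2\kappa\big).
\]
\item[(iii)] If $L=1$, the hidden biases are omitted, $\epsilon=0$ and $w^0=w^*$, then the conclusion of (i) holds with $\kappa=1$.
\end{enumerate}
\end{theorem}

In (i) the width is finite, $\kappa$ and $\delta$ are fixed positive numbers, and $w^0$ ranges over a set with non-empty interior. The iterates are in general not affine functions, but their limit has no error, even outside the training domain. In (ii), taking $\kappa\le\epsilon^2$ and $j$ of order $\log(1/\epsilon)$ gives the error $O(\epsilon\log(1/\epsilon))$. This is within a logarithm of the bound for the linear model in \cite{igr}.

The minima are not isolated and may be very degenerate. The following lemma needs no information about their Hessians.

\begin{lemma}\label{lem:stable}
Let $\ell(a,w)\ge0$ be any real analytic function on a Euclidean space, with $\ell(\theta^*)=0$. Suppose $\nabla\ell$ is $(1/\alpha)$-Lipschitz on the unit ball around $\theta^*$. For all sufficiently small $\kappa>0$, every run of \eqref{e:gd} with $\norm{\theta^0-\theta^*}\le\kappa^{4/5}$ converges to a zero of $\ell$.
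\end{lemma}

Analytic functions restricted to compact boxes are definable in the o-minimal structure $\R_{\rm an}$. We use two standard facts about this structure \cite{vdm}.
\begin{itemize}
\item \emph{Choice.} A definable family of non-empty sets has a definable selection.
\item \emph{Monotonicity.} For a definable family of functions of one variable there is $N$ such that the domain of each member splits into at most $N$ points and $N$ open intervals, on each of which the member is $C^1$ and monotone.
\end{itemize}

\begin{proof}[Proof (Lemma \ref{lem:stable})]
Take $\theta^*=0$. Put $\tau=\kappa^{1/4}\le1/2$, and change coordinates:
\[
z=(A,Y),\qquad a=\tau A,\qquad w=\tau^3Y,\qquad\Psi_\tau(z)=\ell(\tau A,\tau^3Y).
\]
Then \eqref{e:gd} becomes ordinary gradient descent on $\Psi_\tau$ with step-size $\alpha/\tau^2$, and $\norm{z^0}\le\tau^{1/5}$. The gradient $\nabla\Psi_\tau$ vanishes at $0$ and is $(\tau^2/\alpha)$-Lipschitz on $\norm z\le2$.

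Let $Z$ be the closed unit ball, $v_k=\Psi_\tau(z^k)$ and $d_k=\norm{z^{k+1}-z^k}$. For $z^k\in Z$, the Lipschitz bound and the descent lemma give
\begin{equation}\label{e:descent}
d_k\le\norm{z^k},\qquad\norm{\nabla\Psi_\tau(z^{k+1})}\le2\norm{\nabla\Psi_\tau(z^k)},\qquad v_k-v_{k+1}\ge\tfrac12d_k\norm{\nabla\Psi_\tau(z^k)} .
\end{equation}
While the run is in $Z$, summing the last inequality yields $\sum d_k^2\le2\alpha v_0/\tau^2\le\norm{z^0}^2$.

\emph{Step 1: descent directions barely point outward.} We claim that for every $\eta>0$ and all small $\tau$,
\begin{equation}\label{e:angle}
\ip{\nabla\Psi_\tau(z),(A,3Y)}\ge-\eta\norm{\nabla\Psi_\tau(z)}\qquad\text{for all }z\in Z .
\end{equation}
Otherwise the definable set of $\tau$ for which \eqref{e:angle} fails contains an interval $(0,\tau_0)$. Choose a violating point $z(\tau)$ definably. Near $0$ its coordinates are $C^1$, monotone and bounded, so $\norm{z'}$ is integrable. The definable function $\tau\norm{z'(\tau)}$ has a limit in $[0,\infty]$ as $\tau\to0$, and integrability forces this limit to be $0$.

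The definable function $\varphi(\tau)=\Psi_\tau(z(\tau))$ is non-negative and tends to $0$. Hence $\varphi'\ge0$ near $0$. On the other hand, the chain rule gives
\[
\tau\varphi'(\tau)=\ip{\nabla\Psi_\tau,(A,3Y)+\tau z'}<\big(-\eta+\tau\norm{z'}\big)\norm{\nabla\Psi_\tau}\le0
\]
for small $\tau$. This contradiction proves \eqref{e:angle}.

\emph{Step 2: a uniform length bound.} We claim that $\sum_{i<k}d_i\le C_0$ whenever $z^0,\dots,z^k\in Z$, with $C_0$ independent of $\tau$ and $k$.

For $v$ in the interval $\Psi_\tau(Z)$, let $\omega_\tau(v)$ be the minimum of $\norm{\nabla\Psi_\tau}$ on $Z\cap\{\Psi_\tau=v\}$. Choose a minimizer $\xi_\tau(v)$ definably in $(\tau,v)$. After removing at most $N$ points, $\Psi_\tau(Z)$ consists of at most $N$ open intervals on which $\omega_\tau$ and all coordinates of $\xi_\tau$ are $C^1$ and monotone. Here $N$ is independent of $\tau$. Differentiating $\Psi_\tau(\xi_\tau(v))=v$ gives $1\le\omega_\tau\norm{\xi_\tau'}$, so
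\[
\int_{\Psi_\tau(Z)}\frac{dv}{\omega_\tau(v)}\le\int\norm{\xi_\tau'}\,dv\le2N\dim Z .
\]
Suppose $d_i>0$ and $[v_{i+1},v_i]$ lies in one of these intervals. By monotonicity and \eqref{e:descent}, $\omega_\tau\le2\norm{\nabla\Psi_\tau(z^i)}$ on $[v_{i+1},v_i]$. Hence $d_i\le4\int_{v_{i+1}}^{v_i}dv/\omega_\tau$. Every non-zero step strictly decreases the value, so there are at most $2N$ other non-zero steps, each of length at most $1$. The claim holds with $C_0=8N\dim Z+2N$.

\emph{Step 3: confinement.} Let $V(z)=\norm A^2+3\norm Y^2$ and $\eta=1/(16C_0)$. By \eqref{e:angle}, if $z^i\in Z$ then
\[
V(z^{i+1})-V(z^i)\le2\eta d_i+3d_i^2 .
\]
Suppose $z^0,\dots,z^k$ have norm at most $1/2$. Then $z^{k+1}\in Z$ by \eqref{e:descent}, and for small $\tau$,
\[
\norm{z^{k+1}}^2\le V(z^{k+1})\le6\norm{z^0}^2+2\eta C_0\le1/4 .
\]
So the run stays in $Z$. By Step 2 it has finite length, and it converges to a critical point of $\ell$ of norm at most $\tau$. The \L ojasiewicz inequality states that $\norm{\nabla\ell}\ge c\,\ell^{\vartheta}$ near $0$ for some $c>0$ and $\vartheta\in(0,1)$. For small $\tau$ the limit is therefore a zero of $\ell$.
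\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:exact})]
We prove (ii) and then (i). Part (iii) is proved in Appendix \ref{a:equal}.

At $w^*$, the identity $\sigma(t)-\sigma(-t)=t$ gives $z_L=(Ux,-Ux)$ with $U=m^{-(L-1)/2}U_L\cdots U_1$. The matrix $U^TU$ is a positive multiple of the identity. Thus $\Phi=\Phi_{w^*}$ is the model of Lemma \ref{lem:select}: the probability space is the set of neurons in the last hidden layer, $v$ is the corresponding row of $\binom{U}{-U}$, and $\phi_j=\sqrt m\,a_j$.

Apply Lemma \ref{lem:escape} with $E=\R u$, a fixed small $\rho$, a constant $\Lambda$, and $\eta=C(\epsilon+\kappa)$. Let $\bar a^j=T^j(P_Ea^{k_0})=t_ja^*$. We have $\rho\sqrt\gamma\le t_0\le1$, so by \eqref{e:scalar} the $t_j$ increase to $1$ and $\norm{\bar a^j-a^*}\le Cq^j$ for some $q<1$.

Since $a^*$ minimizes $F$, the derivative $\Id-\alpha\nabla^2F(a^*)$ of $T$ at $a^*$ has norm at most $1$ for small $\alpha$. Put $\Delta_j=\norm{a^{k_0+j}-\bar a^j}$, so that $\Delta_0\le C(\epsilon+\kappa)$. As long as $\sum_{i\le j}\Delta_i\le1$ and $(j+1)\kappa$ is small, \eqref{e:pert} gives
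\[
\norm{w^{k_0+j}-w^*}\le C(j+1)\kappa,\qquad
\Delta_{j+1}\le(1+Cq^j+C\Delta_j)\Delta_j+C\big(\epsilon+(j+1)\kappa\big).
\]
The product of the factors $1+Cq^i+C\Delta_i$, $i\le j$, is then bounded. It follows that $\Delta_i\le C((i+1)\epsilon+(i+1)^2\kappa)$ for $i\le j+1$. By induction, the condition on the sum persists for $j\le c'\min(\epsilon^{-1/2},\kappa^{-1/3})$, where $c'>0$ is a constant. In this range, with $\theta^*=(a^*,w^*)$,
\begin{equation}\label{e:track}
\norm{\theta^{k_0+j}-\theta^*}\le C\big(q^j+(j+1)\epsilon+(j+1)^2\kappa\big).
\end{equation}
Now $f(\cdot;\theta^*)=s$, and $\theta\mapsto f(\cdot;\theta)\in C^1(B)$ is locally Lipschitz. For small $\epsilon$ and $\kappa$, the loss therefore falls below $\lambda/2$ within a bounded number of steps after $k_0$. So $0<k_*-k_0\le C$, and (ii) follows after adjusting the constants.

For (i), take $\epsilon=0$ and $j=\lceil\log\kappa/\log q\rceil$ in \eqref{e:track}. For small $\kappa$ this index is in the allowed range, and the distance to $\theta^*$ is at most $C\kappa\log^2(1/\kappa)\le\kappa^{4/5}$. The loss is analytic in $\theta$, because its integrand is jointly analytic and $\gD$ has compact support. By Lemma \ref{lem:stable} the run converges to a zero of $\ell$. By Theorem \ref{thm:minima}, the limit computes $\pm s$.
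\end{proof}

\paragraph{Gaussian initialization.} At large width, independent weights and a single step-size suffice for any prescribed accuracy.

\begin{theorem}\label{thm:wide}
Let $w^0$ be Gaussian and $\kappa=1$. There is $R_0>0$, depending only on $d,L,\beta$, for which the following holds. Assume that either
\begin{enumerate}
\item[(a)] $L=1$ and $\Omega=B$; or
\item[(b)] $L$ is arbitrary, and $\gD$ is uniform on a centered closed ball $\Omega$ of radius $R\le R_0$ that contains the $y_i$.
\end{enumerate}
Fix a sufficiently small $\alpha>0$. For every $\eta_0>0$ there is $j_0$ such that, for every $j_1\ge j_0$, all sufficiently large $m$ and all sufficiently small $\epsilon$, the following has probability at least $1-\eta_0$ over $w^0$. For small output initialization and one choice of sign,
\[
\norm{f(\cdot;\theta^{k_*+j})\mp s}_{C^1(\Omega)}\le\eta_0\qquad(j_0\le j\le j_1).
\]
\end{theorem}

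The radius $R_0$ does not depend on the accuracy, the cloud or $\lambda$. The error thus tends to zero on a fixed domain, on which the features remain non-linear. The proof is in Appendix \ref{a:wide}.

\section{Conclusions}

Plane reproduction holds for softplus networks of any depth. The Eikonal term favors functions that vanish on an entire hyperplane, and a finite cloud only has to choose among them.

The results have limits. Unlike the linear theorem of \cite{igr}, they need a small output initialization and a symmetric $\gD$. Exact convergence is proved for noiseless data and nearly mirrored weights, and, outside Theorem \ref{thm:exact}(iii), for small $\kappa$. For Gaussian weights we control an arbitrarily long but finite window. As in the analysis of \cite{igr}, the loss is the squared one without normals. The geometric initialization used in practice and the reproduction of spheres remain open.

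\appendix
\section{Theory}

\subsection{Exact convergence with a single step-size}\label{a:equal}

We prove Theorem \ref{thm:exact}(iii). Here $w$ is a single matrix $W$, which starts at the mirrored matrix $W^*$.

\paragraph{An invariant plane.} Let $\xi^*=\norm{W^*n}$ and $\bar u=W^*n/\xi^*$, so that $u=(\bar u,0)$. Put
\[
W(\xi)=W^*+(\xi-\xi^*)\bar un^T,\qquad\mathcal P=\{(pu,W(\xi)):p,\xi\in\R\}.
\]
The rows of $W(\xi)$ come in opposite pairs, $W(\xi)n=\xi\bar u$, and $W(\xi)^T\bar u=\xi n$. On $\mathcal P$ the network therefore computes $ts$, where $t=p\xi/(2\sqrt m)$. At such a point
\[
\nabla_\theta\ell=4\lambda t(t^2-1)\,\nabla_\theta\E_x[n^T\nabla_xf].
\]
The symmetry of $\gD$ gives $\E_x\nabla_xf=W^T(a_1,\dots,a_m)^T/(2\sqrt m)$ for all parameters. Hence $\mathcal P$ is invariant, with the dynamics
\[
p^+=p+\chi\xi,\qquad\xi^+=\xi+\chi p,\qquad\chi=2\alpha\lambda t(1-t^2)/\sqrt m .
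\]

Start with $0<p\le1$, $|\xi-\xi^*|\le\xi^*/2$ and $t\le1$. Each step multiplies $\xi^2-p^2$ by $1-\chi^2$. While $t\le1$, the quantity $p^2+\xi^2\le|\xi^2-p^2|+4\sqrt m$ is thus bounded uniformly for small $\alpha$. Consequently
\[
2\chi t\le t^+-t\le C'\alpha(1-t),
\]
with $C'$ independent of $\alpha$. For small $\alpha$, $t$ increases to $1$, while $p$ and $\xi$ increase and stay bounded. The run converges to a zero of $\ell$ in a compact set that does not depend on $\alpha$.

\paragraph{Approach to the plane.} Apply Lemma \ref{lem:escape} with $E=\R u$, $\kappa=1$ and a fixed small $\rho$, and keep the notation of its proof. Let $d_k$ be the distance from $W^k$ to the line $\{W(\xi)\}$, attained at $\hat W$.

The map $T_{\hat W}$ preserves $E$, and its derivative is within $C\rho^2$ of $M$ on $\norm a\le2\rho$. Also, $\nabla_W\ell$ is a sum of quadratic and quartic terms in $a$ with coefficients smooth in $W$. Comparing with the step taken from $(p_ku,\hat W)\in\mathcal P$, we obtain for $K\le k<k_0$
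\[
\frac{e_{k+1}}{p_{k+1}}\le q_1\frac{e_k}{p_k}+C_1d_k,\qquad d_{k+1}\le d_k+C(p_ke_k+p_k^2d_k).
\]
Thus $S_k=\max\{e_k/p_k,\ C_1d_k/(1-q_1)\}$ satisfies $S_{k+1}\le(1+Cp_k^2)S_k$, and so $S_{k_0}\le CS_K$. Here $\tilde M=M$, so $S_K$ is arbitrarily small if $K$ is large and then $\delta$ is small. Hence $\dist(\theta^{k_0},\mathcal P)\to0$ as $\delta\to0$.

\paragraph{Convergence.} We use the following classical fact \cite{ama,abs}. If $\ell\ge0$ is analytic and $\nabla\ell$ is $(1/\alpha)$-Lipschitz near a zero of $\ell$, then gradient descent started close enough to that zero converges to a zero.

Suppose the claim fails along a sequence $\delta\to0$. A subsequence of the points $\theta^{k_0}$ converges to a point of $\mathcal P$, which satisfies the starting conditions above because $\rho$ is small. The run from that point converges to a zero of $\ell$. By continuity of finitely many steps, the runs in the subsequence eventually enter the neighborhood of that zero given by the classical fact. They converge to zeros of $\ell$, which compute $\pm s$ by Theorem \ref{thm:minima}. This is a contradiction. \qed

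\subsection{Plane reproduction from Gaussian weights}\label{a:wide}

We prove Theorem \ref{thm:wide}.

\paragraph{The limit model.} Let $X=H^{d+3}(B)\subset C^2(B)$, with a rotation-invariant Sobolev norm. All derivatives of $\sigma$ of positive order are bounded. By the standard composition estimate in Sobolev algebras, $z\mapsto\sigma(z)$ is continuous on $X$ and has polynomial growth. With $x^{(i)}$ denoting the coordinate functions, define trace-class operators on $X$ by
\[
\Sigma_0=\sum_{i=1}^dx^{(i)}\otimes x^{(i)},\qquad\Sigma_l=\E\,\sigma(\zeta)\otimes\sigma(\zeta),\quad\zeta\sim N(0,\Sigma_{l-1}).
\]
The limit model is $\Phi=(\Sigma_L+1\otimes1)^{1/2}$. It commutes with the action of $O(d)$. We check that \eqref{e:close} holds with $\eta$ and $\Lambda$ tending to $0$ in probability as $m\to\infty$ and $\epsilon\to0$.

Let $\hat\Sigma_0=\Sigma_0$ and $\hat\Sigma_l=m^{-1}\sum_j\sigma(z_{l,j})\otimes\sigma(z_{l,j})$, evaluated at $w^0$. Given the earlier layers, the functions $z_{l,j}$ are independent with law $N(0,\hat\Sigma_{l-1})$. Suppose $\hat\Sigma_{l-1}\to\Sigma_{l-1}$ in trace norm, in probability. For positive operators, $\norm{P^{1/2}-Q^{1/2}}_{\rm HS}^2\le\norm{P-Q}_{\rm tr}$ \cite{ps}. Applying both square roots to the same white noises therefore couples the $z_{l,j}$ to independent $\zeta_j\sim N(0,\Sigma_{l-1})$, with conditional mean square distance tending to $0$. By continuity, polynomial growth and Gaussian moment bounds, the conditional mean of $\norm{\sigma(z_{l,j})^{\otimes2}-\sigma(\zeta_j)^{\otimes2}}_{\rm tr}$ tends to $0$. The law of large numbers in the separable space of trace-class operators now gives $\hat\Sigma_l\to\Sigma_l$. By induction this holds for $l=L$.

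Viewed as a map into $X$, $\Phi_{w^0}$ satisfies $\Phi_{w^0}\Phi_{w^0}^*=\hat\Sigma_L+1\otimes1$. Polar decomposition gives an isometric embedding $\R^{m+1}\subset X$ under which $\Phi_{w^0}$ is the square root of this operator. Hence $\norm{\Phi_{w^0}-\Phi}\to0$ in probability.

With probability tending to one, $\norm{W_l}_{\rm op}\le3\sqrt m$ and $\norm{z_{l,j}}_X\le m^{1/4}$ for all $l,j$ at $w^0$. The second bound follows from conditional eighth moments and a union bound. Let $\norm{w-w^0}\le1$ and $x\in B$. Write $\partial$ for a partial derivative in $x$, and a dot for a derivative in a unit direction of $w$. Induction over the layers gives
\[
\norm{h_l},\ \norm{\partial h_l},\ \norm{\dot z_l}\le C,\qquad\norm{\dot h_l}\le Cm^{-1/2},
\]
with $C$ independent of $m$. Moreover,
\[
\partial\dot z_l=\dot W_l\partial h_{l-1}+W_l\partial\dot h_{l-1},\qquad
\partial\dot h_l=m^{-1/2}\big(\sigma'(z_l)\odot\partial\dot z_l+\sigma''(z_l)\odot\dot z_l\odot\partial z_l\big).
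\]
Suppose $\norm{\partial\dot h_{l-1}}\le Cm^{-1/4}$ on the whole ball around $w^0$, as is true for $l=1$. Then $\norm{\partial\dot z_l}\le Cm^{1/4}$. Integrating from $w^0$ gives $\norm{\partial z_l}_\infty\le Cm^{1/4}$, and hence $\norm{\partial\dot h_l}\le Cm^{-1/4}$. We conclude that $\Lambda\le Cm^{-1/4}$.

\paragraph{Reduction.} It suffices to show the following.
\begin{quote}
$(*)$ The limit model selects a vector $u$ in a closed $T$-invariant subspace $E$. For small $\rho$, the orbits of $\gK_\rho$ are uniformly bounded, and $F(T^ja)\to0$ and $\Phi T^ja\to s$ in $C^1(\Omega)$, uniformly over $a\in\gK_\rho$.
\end{quote}
Indeed, fix $\rho$, and choose $j_0$ so that these orbits have error at most $\eta_0/2$ and loss at most $\lambda/4$ for $j\ge j_0$. By Lemma \ref{lem:escape}, \eqref{e:pert} and the Lipschitz continuity of $T$ on bounded sets, the run from $k_0$ follows one such orbit for $j_0+j_1$ steps, with error at most $C(j_1)(\eta+\Lambda)$. When $\eta+\Lambda$ is small, this gives $k_0<k_*\le k_0+j_0$ and the theorem.

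For $L=1$, let $\Phi'$ be the model of Lemma \ref{lem:select} with $v\sim N(0,\Id)$. Then $\Phi'\Phi'^*=\Phi^2$, so the two models are isometric on the orthogonal complements of their kernels. Lemma \ref{lem:select} gives $(*)$ with $E=\R u$. This settles case (a).

In the rest of the proof we treat case (b), with $R_0\le1$. Constants in $O(\cdot)$ depend only on $d,L,\beta$.

\paragraph{Selection in the deep model.} By \eqref{e:split} and the symmetry of Gaussian laws,
\[
\Sigma_l=\tfrac14\Sigma_{l-1}+\E\,\psi(\zeta)\otimes\psi(\zeta).
\]
Hence $\Phi^2\succeq4^{-L}s\otimes s$, that is, $|\ip{s,z}|\le2^L\norm{\Phi z}$ for all $z\in X$. The Riesz theorem yields $a^*$ with $\Phi a^*=s$ and $\norm{a^*}\le2^L$.

Let $E$ consist of the elements of $X$ that are odd under reflection in $\gH$. After projecting, we may take $a^*\in E$. For $a\in E$ the function $\Phi a$ vanishes on $\gH$, so $Da=0$. The Eikonal term is invariant under the negative of the reflection, whose fixed space is $E$. Therefore $T(E)\subset E$.

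By equivariance $J_0J_0^*=\gamma_0\Id$, and $\gamma_0>0$ because $J_0a^*=n$. On the unit ball, $\norm{\nabla^2\Phi a}=O(\norm a)$. This bound and $\gamma_0$ are determined by the covariance kernel $\E\,\sigma(\zeta(x))\sigma(\zeta(x'))$, so they do not depend on $B$. Consequently $J_x=J_0+O(R)$ on $\Omega$, and $G=J_0^*J_0+O(R)$.

For small $R$, the spectral subspace $V$ of $G$ for eigenvalues above $\gamma_0/2$ has dimension $d$ and is $O(R)$-close to the range of $J_0^*$. The map $J_0:V\to\R^d$ is an $O(d)$-equivariant isomorphism. As $\R^d$ is irreducible and $G$ commutes with $O(d)$, the space $V$ is a single eigenspace of $G$, the top one.

For $e\ne0$, let $a_e\in V$ satisfy $J_0a_e=e$. By equivariance, $\Phi a_e$ is odd under reflection in $e^\perp$. Also $e^T\nabla\Phi a_e\ge(1-O(R))\norm e^2>0$ on $\Omega$. So the zero set of $\Phi a_e$ in $\Omega$ is exactly $e^\perp\cap\Omega$, and $Da_e=0$ if and only if $e\in\R n$. The model therefore selects $u=a_n/\norm{a_n}\in E$.

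\paragraph{Growth.} For $a\in E$ we have $J_0a=tn$ for some $t\in\R$. Write $a=t\hat a+a^\perp$, where $\hat a=J_0^*n/\gamma_0$ and $a^\perp\in\ker J_0$. Note that $\norm{\hat a}\le\norm{a^*}\le2^L$. Put $\bar\alpha=4\alpha\lambda\gamma_0$ and assume $\bar\alpha\le1/4$. For $\norm a\le4\cdot2^L$, \eqref{e:T} gives
\begin{equation}\label{e:deep}
T(a)=a+\bar\alpha\,t(1-t^2)\,\hat a+O(\bar\alpha R\norm a).
\end{equation}
Fix a small $\omega_0\in(0,1/4)$ depending only on $d$, and then take $R_0$ small.

Since $u=\hat a/\norm{\hat a}+O(R)$, the points of $\gK_\rho$ satisfy $\norm{a^\perp}\le t\norm{\hat a}$ and $c\rho\le t\le1/2$ for some $c>0$. Suppose $0<t\le1-\omega_0$ and $\norm{a^\perp}\le t\norm{\hat a}$. Then \eqref{e:deep} gives $(1+\bar\alpha\omega_0/2)t\le t^+\le1$, and $\norm{a^\perp}$ grows by at most $O(\bar\alpha Rt)\le(t^+-t)\norm{\hat a}$. So the bound on $a^\perp$ persists. After a uniformly bounded number of steps, the orbit enters
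\[
\mathcal U=\{a\in E:\ |t-1|\le\omega_0,\ \ \norm{a-a^*}\le3\cdot2^L\}.
\]

\paragraph{Liapunov function.} Let $a\in\mathcal U$. By \eqref{e:deep},
\[
|t^+-1|\le(1-\bar\alpha)\omega_0+O(\bar\alpha R)\le\omega_0 .
\]
Put $\varphi=\Phi a-s$, and take all norms in $L^p(\gD)$. We have $\norm{\nabla\varphi}_\infty\le\omega_0+O(R)$ and $\norm{\nabla^2\varphi}_\infty=O(1)$. Every chord of $\Omega$ parallel to $n$ meets $\gH$, where $\varphi=0$. Hence $\norm\varphi_2\le R\norm{\partial_n\varphi}_2$. The Gagliardo--Nirenberg inequality on a ball \cite{nir}, after rescaling, states that
\[
\norm{\nabla\varphi}_4^2\le C_d\big(R\norm{\nabla^2\varphi}_\infty+R^{-1}\norm\varphi_2\big)R^{-1}\norm\varphi_2 .
\]
By the choice of $\omega_0$ and $R_0$, the right side is at most $\frac12\norm{\partial_n\varphi}_2$. The residual $r=\norm{\nabla\Phi a}^2-1=2\partial_n\varphi+\norm{\nabla\varphi}^2$ therefore satisfies
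\[
\norm r_2\ge\tfrac32\norm{\partial_n\varphi}_2\ge3\norm{\nabla\varphi}_4^2 .
\]
On $E$ we have $F(a)=\lambda\norm r_2^2$, and so
\[
\ip{\nabla F(a),a-a^*}=2\lambda\,\E_x\big[r\,(r+\norm{\nabla\varphi}^2)\big]\ge F(a).
\]
Also $\norm{\nabla F(a)}^2=O(\lambda F(a))$. For small $\alpha$ it follows that
\[
\norm{T(a)-a^*}^2\le\norm{a-a^*}^2-\alpha F(a).
\]
Thus $\mathcal U$ is invariant, and $\sum_jF(T^ja)\le9\cdot4^L/\alpha$. For small $\alpha$ the loss is non-increasing along the orbit, so $F(T^ja)\le C/j$. The bounds above then give $\norm{\Phi T^ja-s}_2\le Cj^{-1/2}$. These functions are uniformly bounded in $C^2(\Omega)$. By the Arzel\`a--Ascoli theorem they tend to $0$ in $C^1(\Omega)$, uniformly over $a\in\mathcal U$. This proves $(*)$ and the theorem. \qed

\end{document}
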